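# Beyond the Pitchfork: Stable Patterns, Oversmoothing, and Node Norms in Wide GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the choice of activation make a deep Graph Neural Network (GNN) settle into stable, informative patterns? Turan et al. (2026) proposed to create such patterns through a pitchfork bifurcation, using odd activations and a supercritical Gaussian weight matrix. We classify the stable equilibria of this model at large width, for every graph, spectral filter, gain, bias variance and smooth activation. Outside marginal cases, the node Gram matrices of stable equilibria are exactly those that pass an explicit finite-dimensional test.

The classification has three consequences. Without a bias, a bounded odd activation such as sine or tanh has *no stable equilibrium at all* beyond the bifurcation, and no stable cycle of bounded period. In general, the Gram matrix of a stable pattern is determined by the norms of the nodes. Finally, one activation, chosen independently of the graph and paired with a bias, stores every sufficiently homophilic labeling as a stable equilibrium. The main tool is a bound of order $e^{-cd^2}$ on the probability that a width-$d$ Gaussian Jacobian with non-commuting blocks is stable by accident.

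## 1. Introduction

Repeated message passing tends to make node features indistinguishable, a phenomenon called oversmoothing (Li et al., 2018; Oono & Suzuki, 2020). Destabilizing the homogeneous state is only half of a remedy, since the features also need somewhere stable to go.

Turan et al. (2026) ask whether the activation can supply such a destination. For the layer $X\mapsto\phi(AXW)$ with odd $\phi$, they derive a pair of stable patterns from a pitchfork bifurcation. They then recommend Gaussian weights with $1+\delta$ times the critical variance. Their analysis follows a single unstable mode. At a fixed $\delta>0$, however, the number of unstable modes is proportional to the width, and a local reduction no longer applies.

In this work we study the same model globally. Our statements concern the exact equilibria of a finite network, and they hold for all equilibria simultaneously.

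We make four contributions:

- **Classification of stable equilibria.** Two spectral radii, attached to a fixed point of a kernel map, decide whether it is realized by a stable equilibrium (Theorem 3.1).
- **Rigidity.** A stable kernel is a function of its diagonal (Theorem 4.1). Under mean aggregation, stable equilibria with equal node norms are oversmoothed.
- **Failure of the pitchfork design.** For bounded odd activations without bias, every equilibrium past the bifurcation has a positive fraction of unstable directions (Corollary 4.2).
- **A design that works.** An activation with several stable feature norms stores node labels on graphs of any size (Theorem 5.1).

## 2. Related Work

**Oversmoothing as a dynamical phenomenon.** Collapse is known under contraction hypotheses (Oono & Suzuki, 2020), and its exact rate is known for linear activations (Chen et al., 2025). Epping et al. (2024) linearize the infinite-width kernel recursion for independent layers and identify a non-oversmoothing phase. Our kernel map is theirs. Zhu et al. (2026) use master stability functions to design Turing instabilities. These analyses do not determine which non-homogeneous equilibria of the features are stable.

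**Equilibria of random networks.** Without a graph, the mean-field stability criterion goes back to Sompolinsky et al. (1988). Agarwala & Schoenholz (2022) derive it for equilibrium networks under a freeness assumption. Kac–Rice computations count equilibria (Wainrib & Touboul, 2013; Stubenrauch et al., 2022; arXiv:2612.43803), and Stubenrauch et al. predict that these are unstable in the chaotic phase. Ben Arous et al. (2021) count equilibria by instability index for homogeneous Gaussian fields. On a graph, each channel carries a vector indexed by the nodes. The Jacobian then has non-commuting blocks, and the Kac–Rice density degenerates near oversmoothed states.

**Non-Hermitian random matrices.** Limiting spectra of matrix polynomials were obtained by Cook et al. (2020), Han (2026a) and Collins et al. (2026). Han (2026b) proves a lower-tail bound with quadratic exponent for the spectral radius of an i.i.d. matrix. We need a bound of that strength for a block model conditioned on an equilibrium equation, and we prove it directly.

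## 3. A Kernel Perspective on Stable Patterns

### 3.1 The Model and Its Kernel Map

Let $A$ be any real $n\times n$ matrix, such as a normalized adjacency matrix or a polynomial filter of one. Consider

$$X^{(\ell+1)}=\phi\big(AX^{(\ell)}W+\mathbf 1b^\top\big),\qquad X^{(\ell)}\in\mathbb R^{n\times d}.\tag{1}$$

The entries of $W$ and $b$ are independent, with laws $\mathcal N(0,g^2/d)$ and $\mathcal N(0,\sigma^2)$, where $g>0$ and $\sigma\ge0$. Throughout, $\phi$ is $C^3$ and $\phi',\phi'',\phi'''$ are bounded. The case $\sigma=0$ is the model of Turan et al. (2026, Theorem 5.1).

An equilibrium is **stable** if its Jacobian has spectral radius $\rho\le1$, and **exponentially stable** if $\rho<1$. Its **kernel** is the Gram matrix of the node preactivations:

$$K_X=H^\top H/d,\qquad H=(AXW+\mathbf 1b^\top)^\top .$$

An event holds **with overwhelming probability** (w.o.p.) if its probability is at least $1-e^{-cd}$ for some $c>0$ and all large $d$. The graph and all other parameters are held fixed.

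Put $f(h)=gA\phi(h)$ for $h\in\mathbb R^n$, and $\Sigma=\sigma^2\mathbf 1\mathbf 1^\top$. For $K\succeq0$ and $h\sim\mathcal N(0,K)$, define

$$F(K)=\mathbb E\,f(h)f(h)^\top+\Sigma,\qquad T_K(M)=\mathbb E\,f'(h)Mf'(h)^\top .$$

The operator $T_K$ acts on all $n\times n$ matrices. By Gaussian interpolation, $F$ has the continuous derivative

$$F'(K)M=\tfrac12\sum_{j,k}M_{jk}\,\mathbb E\,\partial_j\partial_k(ff^\top)(h),$$

which acts on symmetric matrices. Set

$$\chi(K)=\rho(T_K),\qquad \nu(K)=\rho(F'(K)).$$

### 3.2 Classification of Stable Equilibria

**Theorem 3.1 (Stable equilibria of wide GNNs).**

1. **(Dichotomy)** For all $\varepsilon,R>0$ there is $c>0$ such that, w.o.p., every equilibrium with $\operatorname{tr}K_X\le R$ satisfies at least one of the following:
   - its Jacobian has at least $cd$ eigenvalues with real part greater than $1+c$;
   - $K_X$ is within $\varepsilon$ of some $K$ with $F(K)=K$ and $\chi(K)\le1$.

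   For bounded $\phi$, the restriction on $\operatorname{tr}K_X$ can be dropped.

2. **(Existence)** Suppose $F(K)=K$, $\chi(K)<1$ and $\nu(K)<1$. For every $\varepsilon>0$, w.o.p. there is an exponentially stable equilibrium whose kernel is within $\varepsilon$ of $K$.

3. **(Exclusion)** Suppose $F(K)=K$, $\chi(K)<1$ and $\nu(K)>1$. For some $\varepsilon>0$, w.o.p. no stable equilibrium has its kernel within $\varepsilon$ of $K$.

Appendices A.4 and A.5 contain the proof. No nondegeneracy of $A$ or $K$ is assumed.

**Interpretation.** The number $\chi$ governs the bulk of the Jacobian spectrum, and $\nu$ governs its outliers. A kernel may attract the kernel recursion while every equilibrium realizing it is unstable.

### 3.3 Ruling Out Accidental Stability

A network may have exponentially many equilibria, so a statement about a typical Jacobian is not enough. Let $G$ be $d\times d$ with i.i.d. $\mathcal N(0,1/d)$ entries. For $D=\operatorname{diag}(D_1,\dots,D_d)$ with real $n\times n$ blocks, write

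$$J=(G\otimes I_n)D,\qquad T_D(M)=\frac1d\sum_aD_aMD_a^\top .$$

**Theorem 3.2 (Traces cannot all be small).** Fix $n,\Lambda$ and $0<r<r'$. There are $0<\kappa<\delta<1$ and $c>0$ such that the following holds for large $d$. Let $D$, $U\in\mathbb R^{d\times n}$ and real monic polynomials $\pi_m$ of degree $m$ be deterministic, with $\|D\|\le\Lambda$ and $\rho(T_D)\ge r'^2$. Then

$$\mathbb P\Big(|\operatorname{tr}\pi_m(J)|\le r^m\ \text{ for all }\kappa d\le m\le\delta d\ \Big|\ GU\Big)\le e^{-cd^2}.$$

We prove this in Appendix A.2. Taking $\pi_m(\lambda)=\lambda^m$ shows that $\rho(J)$ falls a fixed amount below $\sqrt{\rho(T_D)}$ with probability at most $e^{-cd^2}$.

## 4. Node Norms Determine Stable Patterns

### 4.1 Rigidity

Fix $q\in[0,\infty)^n$. For $Q\succeq0$ with $Q_{ii}\le q_i$, and a standard normal $\xi$, define

$$\bar\phi_i(y)=\mathbb E\,\phi\big(y_i+\sqrt{q_i-Q_{ii}}\,\xi\big),\qquad \Psi_q(Q)=g^2A\,\mathbb E_{y\sim\mathcal N(0,Q)}\big[\bar\phi(y)\bar\phi(y)^\top\big]A^\top+\Sigma .$$

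**Theorem 4.1 (Norm rigidity).** Let $F(K)=K$ and $q=\operatorname{diag}K$. Suppose that $\chi(K)<1$, or that $\chi(K)\le1$ and $\phi$ is bounded. Then

$$K=\lim_{t\to\infty}\Psi_q^{\,t}(0).$$

In particular, $K$ is determined by its diagonal.

Appendix A.6 proves this theorem and the two corollaries below. The argument is a matrix version of the classical use of the Gaussian Poincaré inequality in mean-field stability. It is in the spirit of the endogeny criteria of Aldous & Bandyopadhyay (2005).

### 4.2 Consequences for Activation Design

**Corollary 4.2 (Odd activations have no stable patterns).** Let $\phi$ be odd and bounded, let $\sigma=0$, and suppose $g\,|\phi'(0)|\,\rho(A)>1$. Fix $p\ge1$. There is $c>0$ such that, w.o.p.:

1. **(Equilibria)** Every equilibrium has at least $cd$ Jacobian eigenvalues with real part greater than $1+c$.
2. **(Cycles)** Every periodic orbit of period at most $p$ has at least $cd$ multipliers of modulus greater than $1$.
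3. **(Infinite depth)** If also $\phi$ is analytic and $A$ is symmetric, then for Lebesgue-almost every input, $X^{(\ell)}$ converges to no equilibrium and to no cycle of period at most $p$.

The initialization of Turan et al. gives $g^2\phi'(0)^2\rho(A)^2=1+\delta$. The stable pair of their Theorem 5.1 therefore does not exist for sine or tanh at any fixed $\delta>0$, once the width is large. Their local picture is confined to a window that shrinks with the width. Their scalar theorem is unaffected.

A polynomial filter cannot restore stability, because $A$ is arbitrary. Neither can damping the update by a step size $t>0$, which replaces each eigenvalue $\lambda$ by $1+t(\lambda-1)$.

**Corollary 4.3 (Equal norms force oversmoothing).** Let $\phi$ be bounded and $A\mathbf 1=\mathbf 1$, with any $g$ and $\sigma$. For every $\varepsilon>0$ there is $\eta>0$ such that, w.o.p., the kernel $K=K_X$ of every stable equilibrium satisfies

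$$\max_{i,j}|K_{ii}-K_{jj}|\le\eta\quad\Longrightarrow\quad\max_{i,j}\,(K_{ii}+K_{jj}-2K_{ij})\le\varepsilon .$$

## 5. An Activation That Stores Node Labels

Rigidity suggests a different design principle: give the feature *norm* several stable values. For row-stochastic $A$, call a labeling $y\in\{1,\dots,k\}^n$ **$\theta$-homophilic** if $\sum_{j:\,y_j\ne y_i}A_{ij}\le\theta$ at every node $i$.

**Theorem 5.1 (Stable storage of labelings).** For every $k\ge2$ there are $\theta,\epsilon>0$ and an activation

$$\phi(x)=x+\epsilon\sum_{j=1}^{2k}c_j\sin(jx)$$

with the following property. Take $g=1$, $\sigma^2=\epsilon$, and a row-stochastic $A$ of any size. Then w.o.p., for every $\theta$-homophilic labeling $y$, the network (1) has an exponentially stable equilibrium with

$$|(K_X)_{ii}-y_i|\le\tfrac14\qquad\text{for all }i .$$

The construction is in Appendix A.7.

**Interpretation.** Consider a connected graph with $m$ communities, where each node gives weight at most $\theta$ to the other communities. The untrained network has at least $k^m$ attracting equilibria. Inputs near one of them keep their labels at every depth, and the labels are read off by rounding the diagonal of the kernel.

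## 6. Conclusion

An activation can create stable non-homogeneous patterns in a wide GNN, and Theorem 3.1 identifies which kernels they have. These patterns are determined by the node norms. The pitchfork mechanism yields none at fixed supercriticality, whereas multistability of the norm yields many.

The results have limits. They concern shared Gaussian weights and smooth activations, with the graph fixed as the width grows, and the required width is not explicit. The marginal cases $\chi=1$ and $\nu=1$ are left undecided. Corollary 4.2 does not identify the attractor that replaces the patterns. The best constant $\theta$ in Theorem 5.1 is open.

## References

- Agarwala, Schoenholz (2022). Deep equilibrium networks are sensitive to initialization statistics. arXiv:2207.09432.
- Aldous, Bandyopadhyay (2005). A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*
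- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Ben Arous, Fyodorov, Khoruzhenko (2021). Counting equilibria of large complex systems by instability index. *PNAS*.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*
- Chen, Lin, Chen, Polyanskiy, Rigollet (2025). Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762.
- Collins, Kitagawa, Miyagawa, Yuan, Zhong (2026). Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.
- Cook, Guionnet, Husson (2020). Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. arXiv:2008.08833.
- Epping, René, Helias, Schaub (2024). Graph neural networks do not always oversmooth. arXiv:2406.02269.
- Han (2026a). Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664.
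- Han (2026b). Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.
- Li, Han, Wu (2018). Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*.
- *On the number of equilibria of random recurrent neural networks.* arXiv:2612.43803.
- Oono, Suzuki (2020). Graph neural networks exponentially lose expressive power for node classification. *ICLR*.
- Rudin (1987). *Real and Complex Analysis*, 3rd ed.
- Sompolinsky, Crisanti, Sommers (1988). Chaos in random neural networks. *Phys. Rev. Lett.*
- Stubenrauch, Keup, Kurth, Helias, van Meegen (2022). The distribution of unstable fixed points in chaotic neural networks. arXiv:2210.07877.
- Turan, Abel, Behmanesh, Pierson, Ovsjanikov (2026). Beyond ReLU: Bifurcation, oversmoothing, and topological priors. arXiv:2602.15634.
- Wainrib, Touboul (2013). Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.*
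- Zhu et al. (2026). Stability-shaped deep graph learning. arXiv:2610.06344.

## A. Theoretical Results and Proofs

Sections A.1 and A.2 give the random matrix estimates. Section A.3 shows that equilibria with a small Jacobian determinant have Gaussian statistics. Sections A.4 and A.5 prove the classification, and Sections A.6 and A.7 derive its consequences.

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Put $N=n^2$. Constants $c,C>0$ do not depend on $d$. Eigenvalues are counted with multiplicity.

Let $G=W^\top/g$ and $B=b\mathbf 1^\top$, and let $f$ act on the rows $h_a$ of $H\in\mathbb R^{d\times n}$. Equilibria correspond to zeros of

$$\operatorname{Res}(H)=H-Gf(H)-B .$$

The Jacobian of (1) has the same characteristic polynomial as $J=(G\otimes I_n)D$ with $D_a=f'(h_a)$. Let $\mu_H$ be the empirical law of the rows, let $W_2$ be the quadratic Wasserstein distance, and set

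$$\widehat K(H)=f(H)^\top f(H)/d+\Sigma,\qquad \mathcal B_R=\{H:|H|^2\le Rd\}.$$

W.o.p. $\|G\|\le3$ and $|B|\le C\sqrt d$. For bounded $\phi$, all equilibria then lie in a fixed $\mathcal B_R$.

### A.1 Uniform Upper Bounds

**Lemma A.1.** Fix $n,\Lambda,\eta,\theta>0$. W.o.p., the following hold for all block-diagonal $D$ with $\|D\|\le\Lambda$.

(a) At most $\theta d$ eigenvalues of $J$ have modulus greater than $\max(1,\sqrt{\rho(T_D)})+\eta$.

(b) If $\rho(T_D)\le1+\eta$, then $|\det(I-J-\Delta)|\le e^{(n+1)\eta d}$ whenever $\|\Delta\|\le d^{-1/4}$.

*Proof.* **Step 1 (Moments).** For fixed $L$, Wick's formula gives, uniformly in $D$,

$$\mathbb E\operatorname{tr}J^j=O(1)\quad(1\le j<2L),\qquad \mathbb E|J^L|^2=d\operatorname{tr}T_D^L(I)+O(1).$$

Indeed, a pairing contributes at order $d$ only if it is non-crossing and matches each $G$ with a $G^\top$. There is no such pairing in the first case, and only the nested one in the second.

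On the convex set $\{\|G\|\le3\}$, these functions of $G$ are $C\sqrt d$-Lipschitz. Compose them with the projection onto that set, which changes their means by $o(1)$. By Gaussian concentration, a deviation of size $\varepsilon d$ has probability at most $e^{-cd^2}$. An operator-norm net of fixed mesh for $D$ has $e^{Cd}$ points. So for any $\varepsilon>0$, w.o.p. and for all $D$,

$$|\operatorname{tr}J^j|\le\varepsilon d\quad(1\le j<2L),\qquad |J^L|^2\le CdL^{N}\max(1,\rho(T_D))^L .\tag{2}$$

The last bound uses a Schur triangularization of $T_D$, and its constant does not depend on $L$. Weyl's inequality $\sum|\lambda_i|^{2L}\le|J^L|^2$ now gives (a) for large $L$.

**Step 2 (Determinant).** For all $x\in\mathbb C$,

$$\log|1-x|\le-\operatorname{Re}\sum_{1\le j<2L}x^j/j+2L|x|^{2L}.$$

For $|x|\le1$ this follows from the bound on Weierstrass factors (Rudin, 1987, Lemma 15.8). For $|x|\ge1$, bound each term by $|x|^{2L}$.

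The matrix $J'=J+\Delta$ satisfies (2) up to $o(d)$. Hence, for $|\zeta|=1+\eta$,

$$\log|\det(I-J'/\zeta)|\le2L\varepsilon d+CdL^{N+1}(1+\eta)^{-L}+o(d).$$

This is at most $\eta d$ if we choose $L$ large and then $\varepsilon$ small. The maximum principle for $\zeta\mapsto\det(\zeta-J')$ gives (b). ∎

### A.2 Proof of Theorem 3.2

We show that many of the traces have large and nearly independent gradients in $G$, so they cannot all be small. All probabilities are conditional on $GU$.

Choose $r<r_1<r_2<r'$ and $\eta\in(0,1)$ with $(1-\eta)r'\ge r_2$. For a small $\delta$, put

$$\ell=\lfloor\delta d\rfloor,\qquad s=N^2\ell,\qquad p=\lfloor\eta s/2\rfloor .$$

**Step 1 (A core that survives deletions).** There is a set $\mathcal I\subset\{1,\dots,d\}$, omitting at most $2N(N+1)s$ indices, such that

$$\sum_{a\notin O}v(D_a)\ge\sum_{a\in\mathcal I}v(D_a)\tag{3}$$

for every set $O$ of at most $2s$ indices and every positive semidefinite quadratic form $v$.

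To construct it, we use barycentric spanners (Awerbuch & Kleinberg, 2008). Among the remaining blocks, choose a basis of their span with maximal volume, and remove it. Do this $2(N+1)s$ times, allowing empty bases, and let $\mathcal I$ index what remains.

By Cramer's rule, each $D_a$ with $a\in\mathcal I$ is a combination of any removed basis with coefficients in $[-1,1]$. Each basis therefore has total $v$-weight at least $N^{-1}\max_{a\in\mathcal I}v(D_a)$. At least $2Ns$ bases avoid $O$, and they compensate for the loss of $O\cap\mathcal I$. This proves (3).

Put $T_{\mathcal I}=d^{-1}\sum_{a\in\mathcal I}D_a\otimes D_a$. It is within $C\delta$ of $T_D$. The spectral radius is uniformly continuous on bounded sets, so we can fix $\delta$ with $\rho(T_{\mathcal I})\ge(1-\eta)r'^2$ and $2N(N+1)s<d$.

**Step 2 (Negative moments).** Let $\xi=(\xi_a)$ be a Gaussian vector with independent blocks and any mean. Suppose $\sum_{a\notin O}\operatorname{tr}\operatorname{Cov}\xi_a\ge v_0$ whenever $|O|\le2s$. Let $\Pi$ be an orthogonal projection of corank at most $s$. We claim that

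$$\mathbb E|\Pi\xi|^{-2p}\le((1-\eta)v_0)^{-p}.\tag{4}$$

We may assume $v_0>0$. Let $\alpha_i$ and $\alpha_i'$ be the decreasing eigenvalues of $\operatorname{Cov}\xi$ and $\operatorname{Cov}\Pi\xi$. The hypothesis gives $\sum_{i>2s}\alpha_i\ge v_0$, and interlacing gives $\alpha'_i\ge\alpha_{i+s}$.

It follows that $\sum_i\min(\alpha_i',v_0/s)\ge v_0$: either $s$ terms reach the cap, or the terms with $i>s$ suffice. By concavity of the logarithm, for $t>0$,

$$\mathbb Ee^{-t|\Pi\xi|^2}\le\prod_i(1+2t\alpha_i')^{-1/2}\le(1+2tv_0/s)^{-s/2}.$$

Integrating against $t^{p-1}dt/(p-1)!$ gives the bound $v_0^{-p}\prod_{i=1}^p s/(s-2i)$, which implies (4).

**Step 3 (Fresh randomness along a Krylov sequence).** Take an independent $u\sim\mathcal N(0,I_d/d)$. Let $Z^j_a$ be the $n\times n$ blocks of $J^j(u\otimes I_n)$, and put $Y^j_a=D_aZ^j_a$. Vectorize the blocks, so that $Z^j$ and $Y^j$ are $d\times N$ matrices and $Z^{j+1}=GY^j$.

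Let $S_j$ be the span of the columns of $U,Y^0,\dots,Y^{j-1}$, and let $\Pi_j$ project onto $S_j^\perp$. For $j<\ell$ we have $\dim S_j\le N\ell$.

We use Gaussian conditioning, as in Bolthausen (2014): revealing $G$ on a previously determined subspace leaves it a fresh Gaussian matrix on the orthogonal complement. Let $\mathcal G_j=\sigma(GU,Z^0,\dots,Z^{j-1})$ and $\iota=\operatorname{vec}I_n$. Given $\mathcal G_j$, the rows of $Z^j$ are independent Gaussians with a common covariance $\Gamma_j$, where

$$\Gamma_0=\iota\iota^\top/d,\qquad \Gamma_{j+1}=(Y^j)^\top\Pi_jY^j/d .$$

Both $\Gamma_j$ and $\Pi_j$ are $\mathcal G_j$-measurable.

Let $L_a$ denote left multiplication by $D_a$ on $\mathbb R^N$, and put $\mathcal T(\Gamma)=d^{-1}\sum_{a\in\mathcal I}L_a\Gamma L_a^\top$. For deterministic $Q\succeq0$, apply (3) and (4) to $\xi_a=Q^{1/2}Y^j_a$ and the projection $\Pi_j\otimes I_N$. This gives

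$$\mathbb E\big[(\operatorname{tr}Q\Gamma_{j+1})^{-p}\mid\mathcal G_j\big]\le\big((1-\eta)\operatorname{tr}[\mathcal T^*(Q)\Gamma_j]\big)^{-p}.$$

The adjoint $\mathcal T^*$ preserves positivity, so we can iterate, starting from $Q=\iota\iota^\top$. Observe that

$$\iota^\top\mathcal T^m(\iota\iota^\top)\iota=d^{-m}\sum_{a_1,\dots,a_m\in\mathcal I}\big(\operatorname{tr}D_{a_m}\cdots D_{a_1}\big)^2=\operatorname{tr}T_{\mathcal I}^m .$$

With $\tau_m=|\Pi_{m-1}Y^{m-1}\iota|$, we obtain

$$\mathbb E\,\tau_m^{-2p}\le\big((1-\eta)^m\operatorname{tr}T_{\mathcal I}^m\big)^{-p},\qquad1\le m\le\ell .\tag{5}$$

**Step 4 (Good degrees).** Call $m$ good if the $m$-th powers of all nonzero eigenvalues of $T_{\mathcal I}$ have argument in $[-\pi/3,\pi/3]$. For such $m$, $\operatorname{tr}T_{\mathcal I}^m\ge\rho(T_{\mathcal I})^m/2$.

Divide the circle into six equal arcs. At least $6^{-N}\ell$ exponents in $[1,\ell]$ give the same pattern of arcs, and their positive differences are good. With $\kappa=6^{-N}\delta/3$, there is thus a deterministic set $\mathcal M\subset[\kappa d,\ell]$ of $k\ge\kappa d$ good degrees. For $m\in\mathcal M$, (5) gives

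$$\mathbb P(\tau_m\le r_1^m)\le\big(2(r_1/r_2)^{2m}\big)^p\le e^{-cd^2}.\tag{6}$$

**Step 5 (Area formula).** Put $\hat u=u/|u|$ and $w=\Pi_0G^\top\hat u$. Condition on $u$ and on $G-\hat uw^\top$, which determines $GU$. Then $w$ is Gaussian on $S_0^\perp$ with covariance $I/d$.

Each $\operatorname{tr}\pi_m(J)$ is a real polynomial in $w$ of degree at most $d$. If $\pi_m'(\lambda)=\sum_{j<m}c_{mj}\lambda^j$, its gradient is

$$|u|^{-1}\,\Pi_0\sum_{j<m}c_{mj}Y^j\iota,\qquad c_{m,m-1}=m .$$

The gradients for smaller degrees lie in $S_{m-1}$, and this one is at distance $m\tau_m/|u|$ from $S_{m-1}$. Outside the events in (6), the gradients indexed by $\mathcal M$ therefore span a volume of at least $|u|^{-k}\prod_{m\in\mathcal M}r_1^m$. By Cauchy–Binet, in orthonormal coordinates on $S_0^\perp$, some $k\times k$ minor is at least $2^{-d}$ times this quantity in absolute value.

Fix one of the at most $2^d$ minors and freeze the other coordinates. By Bézout's theorem, each value of the resulting map $\mathbb R^k\to\mathbb R^k$ has at most $d^k$ nonsingular preimages. Consider the set where this minor is large and $|\operatorname{tr}\pi_m(J)|\le r^m$ for all $m\in\mathcal M$. By the area formula, its Lebesgue measure is at most

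$$2^d(2d|u|)^k\prod_{m\in\mathcal M}(r/r_1)^m .$$

The Gaussian density is at most $d^{k/2}$, and $\mathbb E|u|^k\le C^d$. The total probability is thus at most $d^{Cd}(r/r_1)^{\kappa^2d^2}+de^{-cd^2}$. ∎

### A.3 Equilibria with a Small Determinant Are Gaussian

In this section, $f:\mathbb R^n\to\mathbb R^n$ is any $C^2$ map with $|f|,\|f'\|,\|f''\|\le\Lambda(1+|h|)$. The matrix $B$ is independent of $G$ and has i.i.d. $\mathcal N(0,\Sigma)$ rows, with $\|\Sigma\|\le\Lambda$. All estimates are uniform over such $f$ and $\Sigma$.

Let $p_t$ be the density of a $d\times n$ matrix with i.i.d. $\mathcal N(0,t^2)$ entries. Under $\mathbb P_K$, let $H$ have i.i.d. $\mathcal N(0,K)$ rows. The following smoothed Kac–Rice bound tolerates singular kernels.

**Lemma A.2.** For $0<t\le1/d$ and measurable $\mathcal A\subset\mathcal B_R$,

$$\mathbb E\int_{\mathcal A}p_t(\operatorname{Res}H)\,dH\le(d/t)^C\sup_{K\succeq0}\mathbb P_K\big(H\in\mathcal A,\ |\widehat K(H)-K|\le C/d\big).$$

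*Proof.* For fixed $H$, the rows of $Gf(H)+B$ are i.i.d. $\mathcal N(0,\widehat K(H))$. So $\mathbb Ep_t(\operatorname{Res}H)$ is the density of $\mathbb P_{\widehat K(H)+t^2I}$ at $H$.

Partition the bounded range of $\widehat K$ into $(d/t)^C$ cells of diameter at most $t^2/d$. Pick $K_*$ in a cell and set $K=(1+1/d)(K_*+t^2I)$. Throughout that cell,

$$\widehat K+t^2I\preceq K\preceq(1+1/d)^2(\widehat K+t^2I).$$

The density above is therefore at most $e^n$ times that of $\mathbb P_K$. Sum over the cells. ∎

**Lemma A.3.** For all $\varepsilon,R>0$ there is $\gamma>0$ such that the following holds w.o.p. Every $H\in\mathcal B_R$ with

$$|\operatorname{Res}H|\le d^{-11},\qquad\max_{\|\Delta\|\le d^{-3}}|\det(I-J-\Delta)|\le e^{\gamma d}$$

satisfies $W_2(\mu_H,\mathcal N(0,\widehat K(H)))\le\varepsilon$.

*Proof.* **Step 1 (Upper bound).** Let $\mathcal A$ consist of those $H\in\mathcal B_{2R}$ for which this distance is at least $\varepsilon/2$. Put $t=d^{-10}$.

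Under $\mathbb P_K$, the quantity $W_2(\mu_H,\mathcal N(0,K))$ is a $C/\sqrt d$-Lipschitz function of standard Gaussians. Its mean tends to zero, uniformly over bounded $K$. Gaussian concentration and Lemma A.2 give, for some $\gamma>0$,

$$\mathbb E\int_{\mathcal A}p_t(\operatorname{Res}H')\,dH'\le e^{-3\gamma d}.$$

**Step 2 (Lower bound).** Suppose $\|G\|\le3$ and some $H$ violates the lemma. Put

$$S=\big((I-J)^\top(I-J)\big)^{1/2}+d^{-3}I .$$

By polar decomposition, $\det S\le e^{\gamma d}$. If $|Sx|\le td$, then $|x|\le d^{-6}$ and $H+x\in\mathcal A$. Taylor's formula gives

$$|\operatorname{Res}(H+x)|\le d^{-11}+|Sx|+C\sqrt d\,|x|^2\le|Sx|+2t/d .$$

Hence $p_t(\operatorname{Res}(H+x))\ge e^{-3}p_t(Sx)$. Integrating over these $x$ shows that the integral in Step 1 is at least $ce^{-\gamma d}$. Markov's inequality finishes the proof. ∎

When $f'$ is bounded, Lemmas A.1(b) and A.3 combine as follows.

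> **(G)** For all $\varepsilon,R>0$ there is $\eta>0$ such that, w.o.p., every $H\in\mathcal B_R$ with $|\operatorname{Res}H|\le d^{-11}$ and $\rho(T_D)\le1+\eta$ satisfies $W_2(\mu_H,\mathcal N(0,\widehat K(H)))\le\varepsilon$.

We use (G) together with a compactness fact.

> **(C)** Take a sequence of matrices $H\in\mathcal B_R$, of any widths, along which this distance tends to zero. Along a subsequence, $\mu_H\to\mathcal N(0,K)$ in $W_2$ with $F(K)=K$. Moreover, $H^\top H/d\to K$ and $T_D\to T_K$.

Indeed, $\widehat K(H)$ is bounded, and $\widehat K(H)$, $H^\top H/d$ and $T_D$ are $W_2$-continuous functions of $\mu_H$.

### A.4 Proof of Theorem 3.1, Part 1

**Step 1 (Small bulk radius).** By (G) and (C), there is $\eta>0$ such that, w.o.p., every equilibrium in $\mathcal B_R$ with $\rho(T_D)\le1+\eta$ satisfies the second alternative.

It remains to show, for any fixed $\eta>0$, that those with $\rho(T_D)\ge1+\eta$ satisfy the first. Let $\Lambda$ bound $\|f'\|$, and fix $1<x_0<\sqrt{1+\eta}$.

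**Step 2 (A polynomial that is small on a truncated disc).** For $\omega\in[\sqrt{1+\eta},\Lambda]$, put

$$\Omega=\{|\lambda|\le\omega,\ \operatorname{Re}\lambda\le x_0\}.$$

This set meets the circle $|\lambda|=\omega$ in a proper arc. By Runge's theorem, there is a polynomial $P$ with $P(0)=1$ and $|P(1/\lambda)|\le1/2$ on that arc. By symmetry we may take $P$ real.

For large $M$, the monic polynomial $\pi(\lambda)=\lambda^MP(1/\lambda)$ satisfies $|\pi|<\omega^M$ on $\Omega$. Near the arc, this follows from the choice of $P$. Elsewhere, $|\lambda|$ is bounded away from $\omega$ and $|\pi(\lambda)|\le C|\lambda|^{M-\deg P}$.

Thus there are $\beta>0$ and $1<r_0<r<r':=\omega-2\beta$ such that $|\pi|\le r_0^M$ on the closed $2\beta$-neighborhood $\Omega'$ of $\Omega$. Finitely many intervals $(\omega-\beta,\omega+\beta)$ cover the possible values of $\sqrt{\rho(T_D)}$, so it suffices to treat one. Take $\kappa,\delta$ from Theorem 3.2 for these $r,r'$. Let $\theta\le\kappa/2$ be small. The constants $C,C_1,C_2$ below do not depend on $\theta$.

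**Step 3 (Few unstable eigenvalues force small traces).** Call an equilibrium in $\mathcal B_R$ bad if $|\sqrt{\rho(T_D)}-\omega|\le\beta$ and fewer than $\theta d$ eigenvalues have real part greater than $x_0$. Assume $\|G\|\le3$ and the event of Lemma A.1(a), with $\beta$ in place of $\eta$. A bad equilibrium then has at most $2\theta d$ eigenvalues outside $\Omega'$.

Form the real monic polynomial with exactly those roots. Round its lower coefficients to multiples of $e^{-C_1d}$, and call the result $q$. It belongs to a deterministic family $\mathcal Q$ of at most $e^{C\theta d^2}$ monic polynomials. For $\kappa d\le m\le\delta d$, let

$$\pi_m(\lambda)=\lambda^j\pi(\lambda)^iq(\lambda),\qquad iM+j+\deg q=m,\quad0\le j<M .$$

On $\Omega'$ we have $|\pi_m|\le C^{1+\theta d}r_0^m$. At the eigenvalues outside $\Omega'$ we have $|\pi_m|\le1$, if $C_1$ is large. For small $\theta$ and large $d$, this gives $|\operatorname{tr}\pi_m(J)|\le r^m-1$.

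These traces are $C^d$-Lipschitz in $H$. Put $t=e^{-C_2d}$ with $C_2$ large. Every $H'$ with $|H'-H|\le t$, with its associated $D'$ and $J'$, then satisfies $\rho(T_{D'})\ge r'^2$ and

$$\text{for some }q\in\mathcal Q,\qquad|\operatorname{tr}\pi_m(J')|\le r^m\quad\text{for all }\kappa d\le m\le\delta d.\tag{7}$$

**Step 4 (Counting).** Let $\mathcal Z$ be the integral of $p_t(\operatorname{Res}H')$ over those $H'\in\mathcal B_{2R}$ that satisfy $\rho(T_{D'})\ge r'^2$ and (7).

For fixed $H'$, the residual depends only on $Gf(H')$ and $B$. Apply Theorem 3.2 with $U=f(H')$, a union bound over $\mathcal Q$, and Lemma A.2. For small $\theta$,

$$\mathbb E\mathcal Z\le e^{C\theta d^2-cd^2}(d/t)^C\le e^{-cd^2/2}.$$

If a bad equilibrium exists, then $|\operatorname{Res}|\le Ct$ on the ball of radius $t$ around it. That ball has volume at least $(t/\sqrt{nd})^{nd}$, so $\mathcal Z\ge d^{-Cd}$. By Markov's inequality, w.o.p. there is no bad equilibrium. ∎

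### A.5 Proof of Theorem 3.1, Parts 2 and 3

Fix $K$ with $F(K)=K$ and $\chi(K)<1$.

**Step 1 (An equilibrium exists when $\nu(K)<1$).** Let $B'$ be an independent matrix with i.i.d. $\mathcal N(0,K-\Sigma)$ rows. For $s\in[0,\pi/2]$, put

$$\operatorname{Res}_s(H)=H-(\sin s)\,Gf(H)-B-(\cos s)\,B'.$$

The kernel map of this system satisfies $F_s(K')-K=\sin^2s\,(F(K')-K)$. The operators $I-\sin^2s\,F'(K)$ are uniformly invertible. So for small $\varepsilon$, $K$ is the only fixed point of any $F_s$ within distance $\varepsilon$ of $K$. Consider the bounded open set

$$\mathcal U=\{H:\ |H^\top H/d-K|<\varepsilon,\ \rho(T_D)<1\}.$$

Apply (G) on a grid of values of $s$ with mesh $d^{-12}$. W.o.p., a zero of any $\operatorname{Res}_s$ in $\overline{\mathcal U}$ has residual at most $d^{-11}$ at the nearest grid point. Now use (C), passing also to a convergent subsequence of $s$. For any prescribed $\varepsilon'>0$, w.o.p. every such zero satisfies

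$$W_2(\mu_H,\mathcal N(0,K))\le\varepsilon'.\tag{8}$$

For small $\varepsilon'$, no zero therefore lies on $\partial\mathcal U$. At $s=0$, the map is a translation whose zero $B+B'$ lies in $\mathcal U$ w.o.p. Homotopy invariance of the Brouwer degree gives a zero at $s=\pi/2$. This is an equilibrium satisfying (8).

**Step 2 (The response operator).** On complex $n\times n$ matrices, define

$$\mathcal L(M)=T_K(M)+\mathbb E\Big[\sum_{j,k}M_{jk}\,\partial_j\partial_kf(h)\,f(h)^\top\Big],\qquad h\sim\mathcal N(0,K).$$

If $(h,v)$ is centered and jointly Gaussian with $\mathbb Evh^\top=M$, integration by parts gives

$$\mathbb E\,f'(h)v\,f(h)^\top=\mathcal L(M).\tag{9}$$

The operator $\mathcal L$ preserves the antisymmetric matrices and agrees there with $T_K$. On the quotient by that subspace it acts as $F'(K)$. Hence

$$\operatorname{spec}F'(K)\subset\operatorname{spec}\mathcal L\subset\operatorname{spec}F'(K)\cup\operatorname{spec}T_K.\tag{10}$$

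**Step 3 (The resolvent).** Let $Z$ be a compact subset of the closed unit disc on which $I-z\mathcal L$ is invertible, and let $\varepsilon_1>0$. We claim that for small $\varepsilon'$ the following holds w.o.p. For every equilibrium satisfying (8) and every $z\in Z$, the matrix $I-zJ$ is invertible. Moreover, for all $\Theta\in\mathbb C^{n\times n}$, the solution $V\in\mathbb C^{d\times n}$ of $V=zJV+H\Theta$ satisfies

$$\big|V^\top H/d-(I-z\mathcal L)^{-1}(\Theta^\top K)\big|\le\varepsilon_1|\Theta| .\tag{11}$$

Take any nonzero pair $(V,\Theta)$ solving this linear equation, and normalize it by $|V|^2/d+|\Theta|^2=1$. Then $(H,V-H\Theta)$ is an equilibrium in real dimension $3n$, with offset $(B,0)$ and map

$$\tilde f(h,v')=\big(f(h),\ zf'(h)(v'+\Theta^\top h)\big).$$

This map meets the growth conditions of Section A.3. We apply Lemma A.3 on a $d^{-12}$-net of the parameters $(z,\Theta)$, which has polynomial size.

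To check the determinant hypothesis, note that the blocks of $\tilde f'$ are lower triangular. Their diagonal part is $D_a\oplus zD_a$, and their off-diagonal part is $O(\sqrt d)$. Rescale the second variable by $1/d$. The off-diagonal part becomes $O(d^{-1/2})$, and a perturbation of norm $d^{-3}$ becomes one of norm at most $d^{-2}$.

The blocks $D_a\oplus zD_a$ are tensor products of $D_a$ with one fixed real $3\times3$ matrix of spectral radius $1$. Their operator $T$ therefore has spectral radius $\rho(T_D)$, which is less than $1$ by (8). Lemma A.1(b) supplies the hypothesis. Thus, w.o.p., all these extended equilibria satisfy the conclusion of Lemma A.3 with any prescribed accuracy.

Now take any sequence of such configurations along which that accuracy and $\varepsilon'$ tend to zero. As in (C), a subsequence of the row laws of $(H,V)$ converges in $W_2$ to a centered Gaussian pair $(h,v)$, and $(z,\Theta)$ converges. In the limit, $h\sim\mathcal N(0,K)$ and $\mathbb E|v|^2+|\Theta|^2=1$. Also, $(h,v-\Theta^\top h)$ has the same second moments as $(f(h),zf'(h)v)$. By (9), the matrix $M=\mathbb Evh^\top$ satisfies

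$$M=z\mathcal L(M)+\Theta^\top K.\tag{12}$$

Suppose $\Theta=0$. Then $M=0$, so $v$ is independent of $h$. It follows that $\mathbb Evv^*=|z|^2T_K(\mathbb Evv^*)$. Since $\chi(K)<1$, we get $v=0$, which contradicts the normalization.

Every limit therefore has $\Theta\ne0$ and satisfies (12). So for sufficiently small tolerances, every nonzero solution pair has $\Theta\neq0$ and satisfies (11). The first of these facts says that $I-zJ$ is injective. This proves the claim.

**Step 4 (Part 2).** If $\nu(K)<1$, then (10) allows $Z$ to be the whole closed unit disc. The equilibrium from Step 1 has no eigenvalue of modulus at least $1$.

**Step 5 (Part 3).** If $\nu(K)>1$, then (10) gives $\mathcal LM_0=\zeta M_0$ with $M_0\ne0$ and $|\zeta|>1$.

Let $\mathcal V=\{\Theta^\top K:\Theta\in\mathbb C^{n\times n}\}$ be the space of matrices vanishing on $\ker K$. Since $K\succeq\mathbb Eff^\top$, the map $f$ sends $\operatorname{range}K$ into itself. Hence $f'(h)$ preserves $\operatorname{range}K$ for $h$ in that range. Consequently, $T_K$ preserves $\mathcal V$, and $\mathcal L-T_K$ takes its values in $\mathcal V$. As $\zeta-T_K$ is invertible, $M_0=\Theta^\top K$ for some $\Theta$.

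Let $Z$ be a circle about $0$, of radius in $(1/|\zeta|,1)$, on which $I-z\mathcal L$ is invertible. By Section A.4 and (G), w.o.p. every stable equilibrium with kernel close enough to $K$ satisfies (8).

For such an equilibrium, $z\mapsto V^\top H/d$ is holomorphic in the open unit disc, so its integral around $Z$ vanishes. By (11), it is within $\varepsilon_1|\Theta|$ of $M_0/(1-z\zeta)$ on $Z$. The integral of the latter is $-2\pi iM_0/\zeta\ne0$. This is a contradiction for small $\varepsilon_1$. ∎

### A.6 Proof of Theorem 4.1 and Its Corollaries

**Step 1 (Monotone iteration).** For $0\preceq Q\preceq K$, write $h=y+y'$ with independent $y\sim\mathcal N(0,Q)$ and $y'\sim\mathcal N(0,K-Q)$. Then

$$\Psi_q(Q)=\mathbb E\big[\mathbb E[f(h)\mid y]\,\mathbb E[f(h)\mid y]^\top\big]+\Sigma .$$

By conditional Jensen, $\Psi_q$ is increasing on this order interval. It is continuous, and $\Psi_q(K)=K$. So $\Psi_q^t(0)$ increases to a fixed point $Q\preceq K$.

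**Step 2 (The remainder vanishes).** Put $M=K-Q$. Then $M=\Psi_q(K)-\Psi_q(Q)=\mathbb E\operatorname{Cov}(f(h)\mid y)$. The Gaussian Poincaré inequality in $y'$ gives

$$x^\top Mx\le x^\top T_K(M)x\qquad\text{for all }x\in\mathbb R^n .$$

The operator $T_K$ preserves the semidefinite order. If $\chi(K)<1$, then $M\preceq T_K^t(M)\to0$, so $M=0$.

Now let $\phi$ be bounded. By the Hermite expansion, equality at $x$ requires $x^\top f(y+y')$ to be affine in $y'\in\operatorname{range}M$, for almost every $y$. A bounded affine function is constant, so $x^\top Mx=0$ in that case. Thus $\ker(T_K(M)-M)\subset\ker M$, which gives $T_K(M)\succeq(1+\eta)M$ for some $\eta>0$. If $M\ne0$, iteration yields $\chi(K)\ge1+\eta$, a contradiction. ∎

**Proof of Corollary 4.2.** *Equilibria.* For odd $\phi$ and $\sigma=0$, we have $\Psi_q(0)=0$. So $K=0$ is the only possible fixed point with $\chi\le1$. But $\chi(0)=g^2\phi'(0)^2\rho(A)^2>1$. The second alternative of Theorem 3.1(1) is therefore empty.

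*Cycles.* An orbit of period $j$ is an equilibrium for the operator $S\otimes A$, where $S$ is the cyclic shift on $j$ points. This operator has the same spectral radius as $A$. The $j$-th power of the corresponding Jacobian is block diagonal, and each of its $j$ blocks has the multipliers of the orbit as its eigenvalues. Apply the first part for each $j\le p$.

*Infinite depth.* Let $\Phi(H)=Gf(H)$ act on the matrices whose rows lie in $\operatorname{range}A$. The map from the input to the first preactivation is a linear surjection onto this space, almost surely. The space contains all unstable directions. The map $\Phi$ is analytic on it, with invertible derivative at $0$, so preimages of null sets are null.

Each fixed point of $\Phi^j$, $j\le p$, has a nontrivial unstable subspace. In a small neighborhood, differences of orbits that lie in the unstable cone stay in that cone and grow geometrically. The set of points whose orbit never leaves the neighborhood thus meets each translate of the unstable subspace at most once. It is null by Fubini's theorem.

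Countably many such neighborhoods cover the fixed points. An orbit converging to a cycle eventually enters one of these null sets, so the corresponding inputs form a null set. ∎

**Proof of Corollary 4.3.** If $q$ is constant and $A\mathbf 1=\mathbf 1$, then $\Psi_q$ preserves the multiples of $\mathbf 1\mathbf 1^\top$. By Theorem 4.1, every fixed point with $\chi\le1$ and constant diagonal is such a multiple. For bounded $\phi$, the fixed points with $\chi\le1$ form a compact set. Compactness and Theorem 3.1(1) give the claim. ∎

### A.7 Proof of Theorem 5.1

**Step 1 (Choice of activation).** Write $\psi(x)=\sum_{j\le2k}c_j\sin(jx)$, and for a standard normal $\xi$ put

$$P(q)=\mathbb E\psi'(\sqrt q\,\xi)=\sum_jjc_je^{-j^2q/2}.$$

By Rolle's theorem, a nonzero combination of $2k$ distinct real exponentials has at most $2k-1$ zeros, counted with multiplicity. We can therefore choose the $c_j$ so that

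$$P(q)=-\frac1{2q},\qquad P'(q)=0,\qquad q=1,\dots,k .$$

Since $A\mathbf 1=\mathbf 1$, we have $F(K)=A\,\Xi(K)A^\top$, where $\Xi(K)_{ij}=\Upsilon(K_{ii},K_{jj},K_{ij})$ and

$$\Upsilon(q,q',x)=x+\epsilon\big[1+(P(q)+P(q'))x\big]+\epsilon^2\sum_{a,b}c_ac_b\,e^{-(a^2q+b^2q')/2}\sinh(abx).$$

Direct computation also gives $\mathbb E\phi'(h_i)\phi'(h_j)=\partial_x\Upsilon(K_{ii},K_{jj},K_{ij})$, including for $i=j$.

**Step 2 (An approximate fixed point).** For a $\theta$-homophilic labeling $y$, put

$$K^0_{ij}=\frac{2y_iy_j}{y_i+y_j}=\int_0^\infty e^{-t/(2y_i)}e^{-t/(2y_j)}\,dt .$$

This matrix is positive semidefinite, has diagonal $y$, and has entries in $[1,k]$. The bracket in $\Upsilon$ vanishes at $K^0$.

Let $\|\cdot\|_{\max}$ denote the largest absolute entry. The map $M\mapsto AMA^\top$ does not increase this norm, and homophily gives $\|AK^0A^\top-K^0\|_{\max}\le2k\theta$. Hence

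$$\|F(K^0)-K^0\|_{\max}\le C\epsilon^2+2k\theta,$$

where $C$ depends only on $k$.

**Step 3 (Contraction).** Let $\mathcal C=\{K\succeq0:\|K-K^0\|_{\max}\le\eta\}$ with $\eta\le1/8$. On $\mathcal C$,

$$\partial_x\Upsilon=1-\epsilon/K^0_{ij}+O(\epsilon\eta+\epsilon^2),\qquad\partial_q\Upsilon,\ \partial_{q'}\Upsilon=O(\epsilon\eta+\epsilon^2).$$

Choose $\eta$ and then $\epsilon$ small, so that the three absolute values sum to at most $1-\epsilon/(2k)$. Decrease $\epsilon$ if necessary, and choose $\theta$ with $C\epsilon^2+2k\theta\le\eta\epsilon/(2k)$. All these choices depend only on $k$.

Then $F$ is a contraction of $\mathcal C$ into itself, so it has a fixed point $K\in\mathcal C$. The same derivative bound shows that $F'(K)$ and $T_K$ are strict contractions for $\|\cdot\|_{\max}$. Thus $\nu(K)<1$ and $\chi(K)<1$. Apply Theorem 3.1(2) with $\varepsilon=1/8$, and take a union bound over the at most $k^n$ labelings. ∎
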